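# Amplification and Decoupling of Systemic Tail Risk in the Autoregressive Conditional Accelerated Fréchet Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Once systemic risk has been split into competing sources, one needs to know how the sources recombine in the tail. This paper answers that question for the stationary autoregressive conditional accelerated Fréchet (AcAF) model. We allow finitely many distinct sources, each with a tail index that has positive feedback and an autoregressive coefficient in $(0,1)$. Every tail index then has a deterministic floor. We derive the exact asymptotics of the stationary tail, whose index is the lowest floor, and show that one source produces asymptotically all large losses. Even so, the tail of the system has the same order as the sum of the tails of the sources run separately **if and only if the two lowest floors differ by more than one**. For smaller gaps, sources that almost never produce a large loss multiply its probability by an unbounded factor. They act through a ramp of precursors, whose length is proportional to $\log\log x$ before a loss above $x$. We describe this ramp in total variation, locate the horizon of early warning within a bounded window, and prove that the extremal index is one.

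**Keywords**: Competing risks, early warning, extreme value analysis, nonlinear time series, time-varying tail index.

## 1 Introduction

A system exposed to several competing risks suffers the worst of them. If the sources are independent and their tail indices are constant, the probability of a large loss is asymptotically the sum of the separate probabilities. A source with a lighter tail can then be ignored. With feedback, however, a moderate loss from one source can make another source more dangerous. The source that delivers a disaster need not be the only one responsible for it.

Zhao, Zhang and Chen [14] introduced the autoregressive conditional Fréchet (AcF) model, in which past maxima drive the scale and the tail index. Building on the accelerated max-stable laws of Cao and Zhang [4], Ji, Li and Zhang [9] extended it to the AcAF model, with an endopathic and an exopathic tail index. They studied stationarity and likelihood inference, and read the filtered indices as warning signals. Their statements about tails are conditional on the past. To our knowledge, the stationary tail has not been determined for either model.

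Stationary tails are well understood when the scale is random and the innovation law is fixed. See [10] for GARCH processes and [5, 11] for stochastic volatility. A random tail index leads instead to a small deviation problem for a geometrically weighted sum, and the closest earlier results concern such sums with independent terms. Dunker, Lifshits and Linde [6] obtained exact asymptotics for certain distributions. Aurzada [1] obtained logarithmic asymptotics under weak assumptions, and Rozovsky [12] gave refinements for distributions that vary regularly or slowly at zero. In our problem the law of each term depends on the earlier terms. The prediction of extremes from precursors is studied in [8], and their optimal prediction from covariates in [2].

This paper asks whether the tail of the AcAF system can be recovered, up to constants, from its sources run separately. Under Assumption 1 below, which requires persistent tail indices with positive feedback, it makes three contributions. First, we find the stationary tail with relative error tending to zero, for the AcF model as well as the AcAF model. Second, we show that tail risk decouples exactly when the gap between the two lowest floors exceeds one, and we compute the amplification for every other gap. Third, we identify the path to a large loss. This determines how early the loss can be foreseen and how often an optimal alarm must sound.

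Section 2 specifies the model and states the results on tails and decoupling. Section 3 treats precursors, early warning and clustering. Section 4 applies the results to the fits reported in [9], and Section 5 concludes. The proofs are in the Appendix.

## 2 Stationary tail of the AcAF model

### 2.1 Background and motivation

The following heuristic explains the results. A conditional tail probability $x^{-\alpha}$ is near its largest value only if $\alpha$ is within about $1/\log x$ of its floor. The index can approach its floor at most geometrically fast, so this takes of order $\log\log x$ steps. The feedback function is exponential, so the loss at the $k$th step must be at least of order $k$.

Any source can supply these losses. A source whose floor is higher by $\Delta$ raises the probability of the $k$th step by a relative amount of order $k^{-\Delta}$. The total effect is bounded exactly when $\sum_k k^{-\Delta}$ converges.

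### 2.2 Model specification

Let $Y_{jt}$, $1\le j\le d$, $t\in\mathbb Z$, be independent unit Fréchet variables. The model is

$$
\begin{aligned}
Q_t&=\max_{1\le j\le d}Q_{jt},\qquad Q_{jt}=\mu+\sigma_tY_{jt}^{1/\alpha_{jt}},\\
\log\sigma_t&=\beta_0+\beta_1\log\sigma_{t-1}-\beta_2e^{-\beta_3Q_{t-1}},\\
\log\alpha_{jt}&=\gamma_{j0}+\gamma_{j1}\log\alpha_{j,t-1}+\gamma_{j2}e^{-\gamma_{j3}Q_{t-1}},
\end{aligned}\tag{1}
$$

where the innovations at time $t$ are independent of the past. The case $d=1$ is the model of [14], and $d=2$ is that of [9].

**Assumption 1.** We have $0\le\beta_1<1$, $\beta_2\ge0$ and $\beta_3>0$. For every $j$, $0<\gamma_{j1}<1$ and $\gamma_{j2},\gamma_{j3}>0$. The vectors $(\gamma_{j0},\dots,\gamma_{j3})$ are pairwise distinct.

There is a unique stationary law (Lemma A.2), and we work under it throughout. Put

$$
s=e^{\beta_0/(1-\beta_1)},\qquad a_j=e^{\gamma_{j0}/(1-\gamma_{j1})},\qquad X_{jt}=\frac{Q_{jt}-\mu}{s},\qquad X_t=\max_jX_{jt}.
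$$

Let $J_t$ be the source attaining the maximum. Write $\xi_t=(X_t,J_t)$ and $\mathcal F_t=\sigma(\xi_r:r\le t)$. For $j\ge1$ set

$$
\rho_j=\gamma_{j1},\quad c_j=\gamma_{j2}e^{-\gamma_{j3}\mu},\quad \lambda_j=s\gamma_{j3},\quad h_j=\log(1/\rho_j),\quad \kappa_j=\lambda_j/h_j.
$$

Define $\rho_0,c_0,\lambda_0$ in the same way from $\beta_1,\beta_2,\beta_3$. Then (1) becomes

$$
X_{jt}=e^{-U_{0t}}Y_{jt}^{1/\alpha_{jt}},\qquad \alpha_{jt}=a_je^{U_{jt}},\qquad U_{it}=c_i\sum_{k\ge1}\rho_i^{k-1}e^{-\lambda_iX_{t-k}}\quad(0\le i\le d).\tag{2}
$$

In particular, $\alpha_{jt}>a_j$ and $\sigma_t\le s$.

**Definition 2.1.** We call $a_j$ the *floor* of source $j$. Label the sources so that $(a_j,\rho_j,-\lambda_j,c_j)$ increases lexicographically. Source 1 is the *leading source*, and $a=a_1$. For $d\ge2$, the *gap* is $\Delta=a_2-a_1$, and $m$ is the number of $j\ge2$ with $a_j=a_2$.

**Definition 2.2.** Let $X_t^{(j)}$ be the stationary AcF process obtained by deleting all sources except $j$ from (1) and keeping the remaining parameters. The *amplification* at level $x$ is

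$$
A(x)=\frac{P(X_t>x)}{\sum_{j=1}^dP(X_t^{(j)}>x)}.
$$

Tail risk *decouples* if $A(x)$ stays bounded away from $0$ and $\infty$ as $x\to\infty$.

### 2.3 Exact tail asymptotics

Write $\log_2x=\log\log x$ and $\log_3x=\log\log_2x$. Let

$$
\bar F(z)=1-\exp\Big(-\sum_{j=1}^dz^{-a_j}\Big),\qquad z>0.
$$

This is the survival function of the accelerated Fréchet law with every index at its floor. With $\gamma_{\rm E}$ denoting Euler's constant, define

$$
T_j(x)=1+\frac{\log(a_jc_j\log x)}{h_j},\qquad r_j(y)=\frac{h_jy+\gamma_{\rm E}}{\lambda_j},\qquad H_j(T)=\kappa_j\int_0^{r_j(T-1/2)}\log\bar F(z)\,dz .
$$

**Theorem 2.3 (Stationary tail).** *Under Assumption 1, for each $j$ there is a positive continuous function $\Pi_j$ of period one such that, with $T=T_j(x)$ and $x\to\infty$,*

$$
P(X_{jt}>x)=x^{-a_j}\,\Pi_j(T)\,e^{H_j(T)}\,\{1+O(1/T)\}.\tag{3}
$$

*Moreover, $P(X_t>x)\sim P(X_{1t}>x)$ and $P(J_t=1\mid X_t>x)\to1$.*

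**Corollary 2.4.** *Under Assumption 1, $P(X_t>x)=x^{-a}L(x)$, where $L$ is slowly varying and*

$$
\log L(x)\sim-\frac{a}{h_1}\,\log_2x\,\log_3x .
$$

*For $p>0$, we have $E|Q_t|^p<\infty$ if and only if $p\le a$.*

Thus one source delivers asymptotically all large losses, even when floors coincide. Among the sources with the lowest floor and different $\rho_j$, it is the least persistent one. Its tail probability still involves all the other sources, through $\bar F$.

### 2.4 Decoupling and amplification

**Theorem 2.5 (Decoupling threshold).** *Under Assumption 1 with $d\ge2$, tail risk decouples if and only if $\Delta>1$. More precisely, as $x\to\infty$:*

**Case 1.** *If $\Delta>1$, then $A(x)\asymp1$.*

**Case 2.** *If $\Delta=1$, then $A(x)\asymp(\log_2x)^{m\kappa_1}$.*

**Case 3.** *If $0<\Delta<1$, then*
$$\log A(x)\sim\frac{m\kappa_1}{1-\Delta}\Big(\frac{\log_2x}{\lambda_1}\Big)^{1-\Delta}.$$

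**Case 4.** *If $\Delta=0$, then $A(x)=(\log x)^{h_1^{-1}\log(m+1)+o(1)}$.*

**Remark 1.** Suppose $0<\Delta\le1$. By (3), the non-leading sources deliver at most a fraction $x^{-\Delta+o(1)}$ of the losses above $x$. Yet deleting them would reduce the frequency of those losses by a proportion tending to one. Attributing risk to the source that attains the maximum is therefore misleading in this range.

**Remark 2.** The effect comes from the dynamics of the tail index. If every $\gamma_{j2}=0$, bounded convergence gives $P(X_t>x)\sim\sum_jx^{-a_j}Ee^{-a_jU_{0t}}$. The same formula applies to each separate source, so tail risk decouples for every gap.

**Remark 3.** The threshold is set by the feedback function. Replace $e^{-\lambda_iX}$ in (2) by $e^{-\lambda_iX^\nu}$, with $\nu>0$. Then $X_t^\nu$ satisfies (2) with floors $a_j/\nu$ and with $\nu c_0$ in place of $c_0$. Hence tail risk decouples if and only if $\Delta>\nu$.

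## 3 Precursors and early warning

### 3.1 The path to a large loss

Let $(X^*,J^*)$ be the maximum of the variables $Y_{j0}^{1/a_j}$ together with its source. Let $G$ be an independent standard Gumbel variable. For a fixed source $j$, denote by $g_y$ the law of $(X^*,J^*)$ given $\lambda_jX^*>h_jy+G$.

**Theorem 3.1 (Ramp of precursors).** *Under Assumption 1, fix $j$, put $T=T_j(x)$, and condition on $X_{j,0}>x$.*

1. *There are $C,\varepsilon>0$ such that, for every integer $1\le n\le T-1$, the law of $(\xi_{-1},\dots,\xi_{-n})$ is within total variation distance $Ce^{-\varepsilon(T-n)}$ of $g_{T-1}\otimes\dots\otimes g_{T-n}$.*
2. *Take any fixed number of distinct lags $k=k(x)\ge1$, each with $T-k\to\infty$. The variables $\kappa_jX_{-k}/(T-k)$ converge jointly in law to independent variables with survival function $z^{-a}$, $z\ge1$.*
3. *Let $d\ge2$, $j=1$ and $N_x=\#\{1\le k\le T:J_{-k}\ne1\}$. If $\Delta>1$, then $N_x$ is bounded in probability. If $0<\Delta\le1$, then $N_x/\log A(x)\to1$ in probability.*
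4. *The law of $(\xi_t)_{t\ge1}$ converges in total variation to that of the process started from $\sigma_1=s$ and $\alpha_{i1}=a_i$ for all $i$.*

*For $j=1$, statements 2–4 also hold given $X_0>x$.*

A large loss is thus preceded by a linear ramp with independent Pareto multipliers, while each later loss remains bounded in probability. Statement 3 identifies the logarithm of the amplification with the number of steps of the ramp supplied by the other sources.

### 3.2 Optimal early warning

An *alarm with lead* $\ell\ge1$ is an event $B\in\mathcal F_{-\ell}$. Its hit rate is $P(B\mid X_0>x)$ and its frequency is $P(B)$. For $\pi\in(0,1)$, let

$$
R(x,\ell,\pi)=\inf\{P(B):B\in\mathcal F_{-\ell},\ P(B\mid X_0>x)\ge\pi\}.
$$

An alarm that ignores the data needs frequency $\pi$. Write $\Phi$ for the standard normal distribution function.

**Theorem 3.2 (Warning horizon).** *Under Assumption 1, fix $\pi\in(0,1)$ and let $x\to\infty$. Let $\ell=\ell(x)$ and $T'=T_1(x)-\ell+1$.*

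**Case 1.** *If $T'\to\infty$, then $R\to0$. With $b=(a/h_1)\log T'$,*
$$\log R(x,\ell,\pi)=H_1(T')+b+\Phi^{-1}(\pi)\sqrt b+o(\sqrt b).$$
*This order is attained by the alarms*
$$B_z=\Big\{\log\frac{\alpha_{1,1-\ell}}{a}\le\frac{b+z\sqrt b}{a\rho_1^{\ell-1}\log x}\Big\}.$$
*For each real $z$, the hit rate of $B_z$ tends to $\Phi(z)$, and $\log P(B_z)\le H_1(T')+b+z\sqrt b+O(1)$.*

**Case 2.** *If $T'$ is bounded above, then $\liminf R>0$.*

**Case 3.** *If $T'\to-\infty$, then $R\to\pi$.*

The warning horizon is therefore $\log_2x/\log(1/\rho_1)+O(1)$. Inside it, thresholding the tail index of the leading source is optimal to the stated order. This supports the use of filtered indices as warnings in [9]. The alarm $B_z$ uses only the observed maxima, whereas the lower bounds hold even if past sources are revealed. Most alarms are still false, because $R=x^{o(1)}$ while the loss has probability $x^{-a+o(1)}$.

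### 3.3 Clustering of extremes

**Theorem 3.3 (Poisson limit).** *Under Assumption 1, let $nP(X_0>v_n)=1$. The point process $\sum_{t=1}^n\delta_{(t/n,\,X_t/v_n)}$ converges in law on $[0,1]\times(0,\infty]$ to a Poisson process with intensity $d\tau\,az^{-a-1}dz$. In particular, the extremal index is one.*

A loss above $x$ does come with a long run of large values. These have size of order $\log_2x$, so exceedances of $x$ itself do not cluster.

## 4 Implications for the real data fits

Table 1 lists the floors computed from the point estimates for the full models in Section 5 of [9].

**Table 1.** Floors of the three fitted models.

| Series | Endopathic floor | Exopathic floor | Leading source | Gap | Decouples | Stationary mean |
|---|---|---|---|---|---|---|
| S&P 500 | 2.56 | 0.69 | exopathic | 1.87 | yes | infinite |
| GE | 1.72 | 0.36 | exopathic | 1.36 | yes | infinite |
| BTC/USD | 2.78 | 3.49 | endopathic | 0.71 | no | finite |

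In each case the leading source is the one that [9] found to dominate in turbulent periods. This includes the reversal between stocks and Bitcoin. The fitted S&P 500 model has an infinite stationary mean, although all its filtered tail indices exceed 2 in the sample.

These are properties of the fitted models. The reported standard errors do not settle on which side of the threshold the true gaps lie. Also, the asymptotic regime of our theorems is far beyond the observed losses.

## 5 Conclusion

In the AcAF model with persistent tail indices, the floors determine the stationary tail index and whether tail risk decouples. A lighter source can be ignored up to a constant only if its floor exceeds the lowest one by more than one. Otherwise it keeps contributing to the ramp that precedes a large loss, and the same ramp fixes the warning horizon.

The functions $\Pi_j$ are obtained as limits, and we have not determined whether they can be constant. The boundary case $\gamma_{j1}=0$ is not covered. Approximations that hold uniformly as $\gamma_{j1}\to1$ would be useful at moderate levels.

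## Appendix

The constants $C,\varepsilon>0$ depend only on the parameters and may change between lines. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the total variation norm. Integrals of densities include summation over the source.

### A.1 Preliminary lemmas

The state $\mathbf U_t=(U_{0t},\dots,U_{dt})$ is $\mathcal F_{t-1}$-measurable and lies in $K=\prod_{i=0}^d[0,c_i/(1-\rho_i)]$. Let $\bar\rho=\max_i\rho_i<1$. Given $\mathbf U_t=u$, the density of $\xi_t$ is

$$
f_u(z,i)=\alpha_iz^{-1}(ze^{u_0})^{-\alpha_i}\exp\Big\{-\sum_{l=1}^d(ze^{u_0})^{-\alpha_l}\Big\},\qquad\alpha_l=a_le^{u_l}.
$$

Thus $f_0$ is the density of $(X^*,J^*)$. Write $\bar F_u(z)=P(X_t>z\mid\mathbf U_t=u)$. Uniformly on $K$,

$$
C^{-1}(1+z)^{-C}\le\bar F_u(z)\quad(z\ge0),\qquad \bar F_u(z)\le dz^{-a}\quad(z\ge1).\tag{4}
$$

**Lemma A.1.** *For $u,u'\in K$ and $z\ge2$,*

$$
|f_u(z,i)-f_0(z,i)|\le C|u|(\log z)f_0(z,i),\qquad \tfrac12\|f_u-f_{u'}\|\le\min(1-\varepsilon,\,C|u-u'|).
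$$

*Proof.* For $z\ge2$ we have $(ze^{u_0})^{-\alpha_l}\le z^{-a_l}\le1$. Hence $f_u\le Cf_0$ and $|\nabla_u\log f_u|\le C\log z$. Integrating along the segment from $0$ to $u$ gives the first bound.

For $z\le2$ we have $|\nabla_uf_u|\le Cz^{-C}\exp(-z^{-a}/C)$. So $\sup_u|\nabla_uf_u|$ is integrable, which gives the Lipschitz bound. Finally, $f_u(z,1)$ is bounded below for $u\in K$ and $z\in[1,2]$, which gives the bound $1-\varepsilon$. ∎

The next lemma uses a standard coupling for chains with long memory; compare [3].

**Lemma A.2.** *The stationary law exists and is unique. For Lipschitz $\varphi:K\to\mathbb R$ and $n\ge0$,*

$$
\big|E[\varphi(\mathbf U_{t+n})\mid\mathcal F_{t-1}]-E\varphi(\mathbf U_0)\big|\le C\,\mathrm{Lip}(\varphi)e^{-\varepsilon n}.\tag{5}
$$

*The laws of the whole sequences $(\xi_t)$ started from $u$ and $u'$ are within total variation distance $C|u-u'|$.*

*Proof.* Iterating (1) shows that the state of any stationary solution has the form (2), and so lies in $K$. The chain $\mathbf U_t$ is Feller on the compact set $K$, so it has an invariant law.

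Run two copies from $u$ and $u'$, coupling $\xi_t$ and $\xi_t'$ maximally at every step. Each agreement contracts the distance between the states by the factor $\bar\rho$. The probability of ever disagreeing is therefore at most $\sum_kC\bar\rho^k|u-u'|$, which proves the last assertion.

After $k$ consecutive agreements, the next step disagrees with probability at most $e_k=\min(1-\varepsilon,C\bar\rho^k)$. Let $\tau$ be the waiting time to the next disagreement, counted from the start or from a disagreement. Conditionally on the past,

$$P(\tau=\infty)\ge q:=\prod_{k\ge0}(1-e_k)>0,\qquad P(\tau=k+1)\le e_k.$$

For small $\zeta>0$ this gives

$$
E[e^{\zeta\tau};\tau<\infty]\le1-q+\sum_{k\ge0}(e^{\zeta(k+1)}-1)e_k\le1-q/2 .
$$

Summing over successive disagreements, the probability of a disagreement after time $n$ is at most $Ce^{-\zeta n}$. Splitting at time $n/2$ yields $E|\mathbf U_n-\mathbf U_n'|\le Ce^{-\varepsilon n}$. Uniqueness and (5) follow. ∎

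### A.2 Tilting the past

Fix a source $j$ and drop its index from $h,\lambda,c,\kappa,r,H$. Define

$$
w_y(z)=\exp(-e^{hy-\lambda z})=P(G\le\lambda z-hy),\qquad p(y)=\int w_yf_0 .
$$

Then $g_y$ has density $w_yf_0/p(y)$. Put

$$
W_T=\sum_{k\ge1}e^{h(T-k)-\lambda X_{-k}}=c^{-1}e^{h(T-1)}U_{j,0},\qquad\Lambda(T)=Ee^{-W_T}.
$$

Let $P$ also denote the stationary law of the past $(\xi_t)_{t<0}$. Let $P_T$ be the law with density $e^{-W_T}/\Lambda(T)$ with respect to $P$, and write $E_T$ for its expectation. Since $e^{-W_T}=\prod_{k\ge1}w_{T-k}(X_{-k})$, stationarity gives

$$
\Lambda(T+1)=\Lambda(T)\,E_T\!\int w_Tf_{\mathbf U_0}.\tag{6}
$$

For the same reason, $P_{T+1}$ is obtained from $P_T$ by appending a coordinate with weight $w_Tf_{\mathbf U_0}$, normalizing, and shifting time by one.

For independent terms, (6) is the familiar product recursion used in [1]. The next proposition shows that under the tilted law the feedback changes this recursion only by summable errors.

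**Proposition A.3.** *For $T\ge1$,*

$$
E_T|\mathbf U_0|\le Ce^{-\varepsilon T},\qquad E_TW_T^2\le CT^4,\tag{7}
$$

$$
\Big|\frac{\Lambda(T+1)}{\Lambda(T)p(T)}-1\Big|+\|P_{T+1}-P_T\otimes g_T\|\le Ce^{-\varepsilon T}.\tag{8}
$$

*Proof.* We have $w_y(z)\ge e^{-1}$ for $z\ge hy/\lambda$. So (4) gives $\int w_yf_u\ge C^{-1}(1+y)^{-C}$ for all $y\ge0$ and $u\in K$. Since $\Lambda\ge\Lambda(1)>0$ on $[0,1]$, iterating (6) gives $\Lambda(T)\ge e^{-CT^2}$. Therefore

$$
P_T(W_T\ge v)\le e^{CT^2-v},\tag{9}
$$

which implies the second bound in (7).

If $X_{-k}\le hT/(4\lambda)$ for some $k\le T/2$, then $W_T\ge e^{hT/4}$. By (9), this has $P_T$-probability at most $Ce^{-T}$. Otherwise (2) gives, for every $i$,

$$
U_{i,0}\le C\big(e^{-\lambda_ihT/(4\lambda)}+\bar\rho^{\lfloor T/2\rfloor}\big).
$$

This proves the first bound in (7).

Now let $D(u)=\int w_T|f_u-f_0|$, and split the integral into three ranges.

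- On $z<2$, it is at most $2\exp(-e^{hT-2\lambda})$.
- On $2\le z\le e^T$, it is at most $CT|u|p(T)$, by Lemma A.1.
- On $z>e^T$, it is at most $2de^{-aT}$, by (4).

Since $p(T)\ge C^{-1}(1+T)^{-C}$, (7) gives $E_TD(\mathbf U_0)/p(T)\le Ce^{-\varepsilon T}$.

The measure $P_T\otimes\{w_Tf_{\mathbf U_0}/p(T)\}$ is thus within $Ce^{-\varepsilon T}$ of the probability measure $P_T\otimes g_T$. By (6), its mass is $\Lambda(T+1)/\{\Lambda(T)p(T)\}$, and its normalization is $P_{T+1}$. This proves (8). ∎

Iterating (8), for integers $0\le n\le T-1$,

$$
\|P_T-P_{T-n}\otimes g_{T-n}\otimes\dots\otimes g_{T-1}\|\le Ce^{-\varepsilon(T-n)}.\tag{10}
$$

Here $g_{T-k}$ governs $\xi_{-k}$, and $P_{T-n}$ governs the shifted sequence $(\xi_t)_{t<-n}$.

**Proposition A.4.** *There is a positive continuous function $\Pi$ of period one such that $\Lambda(T)=\Pi(T)e^{H(T)}\{1+O(1/T)\}$ as $T\to\infty$.*

*Proof.* Set $\bar F=1$ on $(-\infty,0]$. Then $p(y)=E\bar F((hy+G)/\lambda)$. As $z\to\infty$, direct differentiation gives

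$$\bar F'(z)=O(z^{-1}\bar F(z)),\qquad \bar F''(z)=O(z^{-2}\bar F(z)).$$

Expand to second order around $G=EG=\gamma_{\rm E}$ on the event $|G-\gamma_{\rm E}|\le hy/2$. The complementary event contributes an exponentially small amount. This yields

$$
p(y)=\bar F(r(y))\{1+O(y^{-2})\}.\tag{11}
$$

Since $(\log\bar F)''(z)=O(z^{-2})$, the midpoint rule gives

$$
\log\bar F(r(y))=\int_{y-1/2}^{y+1/2}\log\bar F(r(v))\,dv+O(y^{-2})=H(y+1)-H(y)+O(y^{-2}).
$$

By (8) and (11), the continuous function $S=\log\Lambda-H$ satisfies $S(T+1)-S(T)=O(T^{-2})$. Hence $S(T+n)$ converges locally uniformly as $n\to\infty$. The limit, which we call $\log\Pi(T)$, is continuous and has period one, and $S(T)=\log\Pi(T)+O(1/T)$. ∎

**Proposition A.5.** *With $T=T_j(x)$ and $x\to\infty$,*

$$
P(X_{j,0}>x)=x^{-a_j}\Lambda(T)\{1+O(e^{-\varepsilon T})\}.
$$

*The law of $(\xi_t)_{t<0}$ given $X_{j,0}>x$ is within $Ce^{-\varepsilon T}$ of $P_T$.*

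*Proof.* Put $\theta=a_j\log x=c^{-1}e^{h(T-1)}$, so that $W_T=\theta U_{j,0}$. Then $P(X_{j,0}>x\mid\mathcal F_{-1})=1-e^{-\omega}$, where

$$
\omega=x^{-a_j}e^{-W_T}\exp\{-\theta(e^{U_{j,0}}-1-U_{j,0})-\alpha_{j,0}U_{0,0}\}\le x^{-a_j}.
$$

So this conditional probability equals $x^{-a_j}e^{-W_T}V$, with

$$
0\le1-V\le C\big(W_T^2/\theta+U_{0,0}+x^{-a_j}\big).
$$

By (7), $E_T(1-V)\le Ce^{-\varepsilon T}$. Now $P(X_{j,0}>x)=x^{-a_j}\Lambda(T)E_TV$, and the conditional law of the past is $V\,dP_T/E_TV$. Both assertions follow. ∎

### A.3 Proofs of Theorem 2.3 and Corollary 2.4

Formula (3) follows from Propositions A.4 and A.5. Let $m_0$ be the number of floors equal to $a$. Then $\log\bar F(z)=-a\log z+\log m_0+o(1)$, and so

$$
\begin{aligned}
H_j(T)&=-aT\log T+(a+a\log\kappa_j+\log m_0)T+o(T),\\
H_j'(T)&=-a\log T+O(1).
\end{aligned}\tag{12}
$$

For fixed $v>0$ we have $T_j(vx)-T_j(x)=O(1/\log x)$. Also, $\log\Pi_j$ is uniformly continuous. Hence $x^{a_j}P(X_{jt}>x)$ is slowly varying, and its logarithm is asymptotic to $-(a/h_j)\log_2x\log_3x$.

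Let $i\ge2$. We show that $P(X_{it}>x)=o(P(X_{1t}>x))$, using the first coordinate in which the lexicographic order of Definition 2.1 is strict.

- If $a_i>a_1$, this follows from regular variation.
- If $\rho_i>\rho_1$, then $h_i<h_1$, and it follows from the logarithmic asymptotics just obtained.
- If $\lambda_i<\lambda_1$, then $T_i-T_1=O(1)$. By (12), $H_i(T_i)-H_1(T_1)\sim aT_1\log(\kappa_i/\kappa_1)\to-\infty$.
- If $c_i>c_1$, then $H_i=H_1$ and $T_i-T_1$ is a positive constant. It follows because $H_1'\to-\infty$.

The event $\{X_t>x,\,J_t\ne1\}$ is contained in $\bigcup_{i\ge2}\{X_{it}>x\}$. This proves the last two claims of the theorem. It also shows that

$$
\|P(\,\cdot\mid X_0>x)-P(\,\cdot\mid X_{1,0}>x)\|\to0.\tag{13}
$$

The form of $L$ in the corollary has now been established. The moment criterion follows from regular variation when $p\ne a$. When $p=a$, use that $L(x)\le(\log x)^{-2}$ for large $x$. ∎

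### A.4 Proof of Theorem 2.5

Apply Theorem 2.3 with $d=1$ to each $X^{(j)}$. The quantities $T_j,r_j,\kappa_j$ are unchanged, and $\bar F$ is replaced by $\bar F^{(j)}(z)=1-e^{-z^{-a_j}}$. Sources with floor $a$ share the same $\bar F^{(j)}$. The four comparisons in Section A.3 therefore give $\sum_jP(X_t^{(j)}>x)\sim P(X_t^{(1)}>x)$.

The periodic factors are bounded above and below. Hence

$$
\log A(x)=\kappa_1\int_0^{r}\log\frac{\bar F(z)}{\bar F^{(1)}(z)}\,dz+O(1),\qquad r=\frac{\log_2x}{\lambda_1}+O(1).
$$

As $z\to\infty$,

$$
\frac{\bar F(z)}{\bar F^{(1)}(z)}=1+\frac{e^{-z^{-a}}\{1-\exp(-\sum_{j\ge2}z^{-a_j})\}}{\bar F^{(1)}(z)}=1+mz^{-\Delta}\{1+O(z^{-\varepsilon})\}.
$$

The integral is thus $O(1)$ if $\Delta>1$, and $m\log r+O(1)$ if $\Delta=1$. It is asymptotic to $mr^{1-\Delta}/(1-\Delta)$ if $0<\Delta<1$, and to $r\log(m+1)$ if $\Delta=0$. These are the four cases. ∎

### A.5 Proof of Theorem 3.1

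Statement 1 follows from Proposition A.5 and (10).

For fixed $z>1$, we have $w_y\to1$ uniformly on $(zy/\kappa,\infty)$ as $y\to\infty$. By (11),

$$
g_y(X^*>zy/\kappa)\sim\bar F(zy/\kappa)/\bar F(y/\kappa)\to z^{-a}.
$$

Together with statement 1, this proves statement 2.

For statement 3, let $\Delta>0$. Integrating $f_0$ gives $P(X^*>z,\,J^*\ne1)\sim mz^{-a-\Delta}$. Averaging over $G$ and dividing by $p(y)$, we obtain

$$
q(y):=g_y(J^*\ne1)\sim m(y/\kappa_1)^{-\Delta}.
$$

Take $M\ge1$ and $n=\lfloor T-M\rfloor$. The lags in $(n,T]$ contribute at most $M+1$ to $N_x$. Up to total variation error $Ce^{-\varepsilon M}$, the other lags contribute a sum of independent Bernoulli variables with mean $\sum_{k=1}^nq(T-k)$.

If $\Delta>1$, this mean tends to zero as $M\to\infty$, uniformly in $x$. Hence $N_x$ is bounded in probability.

If $0<\Delta\le1$, choose $M=\sqrt{\log A(x)}$. The mean is asymptotic to $m\kappa_1\log T$ when $\Delta=1$, and to $m\kappa_1^\Delta T^{1-\Delta}/(1-\Delta)$ when $\Delta<1$. By Theorem 2.5, both expressions are asymptotic to $\log A(x)$. The variance is at most the mean, so Chebyshev's inequality proves statement 3.

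On $\{X_{j,0}>x\}$ we have $|\mathbf U_1|\le|\mathbf U_0|+Ce^{-\varepsilon x}$. Its conditional expectation tends to zero by (7) and Proposition A.5. Statement 4 now follows from the last assertion of Lemma A.2. The final claim of the theorem follows from (13). ∎

### A.6 Proof of Theorem 3.2

Take $j=1$ and $T=T_1(x)$. By (13) and Proposition A.5, hit rates can be computed under $P_T$, with an error $o(1)$ that is uniform over alarms.

**Case 1.** Apply (10) with $n=\ell-1$ and shift time by $n$. The hit rate of an alarm $B$ is then $P_{T'}(B)+o(1)$, and its frequency is $P(B)$. Write $W=W_{T'}$. After the shift, $B_z=\{W\le b+z\sqrt b\}$.

Fix $v\in\mathbb R$ and put $\delta=h^{-1}\log(1+v/\sqrt b)$, which tends to zero. Then $(1+v/\sqrt b)W=W_{T'+\delta}$. By Proposition A.4 and (12),

$$
\log E_{T'}e^{-vW/\sqrt b}=\log\frac{\Lambda(T'+\delta)}{\Lambda(T')}=-b\log(1+v/\sqrt b)+o(1)=-v\sqrt b+\frac{v^2}2+o(1).
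$$

Hence $(W-b)/\sqrt b$ is asymptotically standard normal under $P_{T'}$.

The rest is the standard second-order Neyman–Pearson argument, as in [13]. The hit rate of $B_z$ tends to $\Phi(z)$, and Markov's inequality gives $P(B_z)\le\Lambda(T')e^{b+z\sqrt b}$. Conversely, let $B$ have hit rate at least $\pi$, and let $z<\Phi^{-1}(\pi)$. Then

$$
P(B)=\Lambda(T')E_{T'}[e^W;B]\ge\Lambda(T')e^{b+z\sqrt b}\{\pi-\Phi(z)-o(1)\}.
$$

Now use $\log\Lambda(T')=H_1(T')+O(1)$, and let $z$ approach $\Phi^{-1}(\pi)$ from each side. This proves the expansion, and (12) gives $R\to0$.

**Cases 2 and 3.** Fix $M\ge1$ so large that $T'\le M$ for all large $x$. Put $n=\lfloor T-M\rfloor$ and $T''=T-n\in[M,M+1)$. Then $\ell>n$. After a shift by $n$, an alarm $B$ belongs to $\mathcal F_{-(\ell-n)}$. By (10), its hit rate differs from $P_{T''}(B)$ by at most $Ce^{-\varepsilon M}+o(1)$.

We have $P_{T''}(B)\le P(B)/\Lambda(M+1)$. Choosing $M$ with $Ce^{-\varepsilon M}\le\pi/2$ proves Case 2.

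In Case 3, $\ell-n\to\infty$. The density $e^{-W_{T''}}/\Lambda(T'')$ is a Lipschitz function of $\mathbf U_0$, with a constant depending only on $M$ and the parameters. By (5),

$$\sup_{B\in\mathcal F_{-(\ell-n)}}|P_{T''}(B)-P(B)|\to0.$$

Letting $M\to\infty$ shows that hit rate and frequency agree asymptotically, uniformly over alarms. Since $X_{-\ell}$ has a density, there are alarms of every frequency. Hence $R\to\pi$. ∎

### A.7 Proof of Theorem 3.3

We use the criterion of Durrett and Resnick [7, Theorem 3.1]. For $z>0$ put $p_{nt}=P(X_t>zv_n\mid\mathcal F_{t-1})$. The stated Poisson convergence holds if, for all $z,\tau>0$,

$$
\max_{t\le\tau n}p_{nt}\to0\quad\text{and}\quad\sum_{t\le\tau n}p_{nt}\to\tau z^{-a}\qquad\text{in probability.}
$$

Write $x=zv_n$, so that $p_{nt}=\bar F_{\mathbf U_t}(x)$. The first condition follows from (4). The expectation of the sum tends to $\tau z^{-a}$ by Corollary 2.4.

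The map $u\mapsto\bar F_u(x)$ has Lipschitz constant at most $Cx^{-a}\log x$. By (5),

$$
|\mathrm{Cov}(p_{n0},p_{nk})|\le CP(X_0>x)\,x^{-a}(\log x)\,e^{-\varepsilon k}.
$$

Since $nP(X_0>x)$ is bounded, the variance of the sum is $O(x^{-a}\log x)$, which tends to zero. This proves the Poisson limit. In particular, $P(\max_{t\le n}X_t\le zv_n)\to e^{-z^{-a}}$, so the extremal index is one. ∎
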